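# A SHORT PROOF OF THE CONVERGENCE RATE OF THE LINEARIZED PROXIMAL ALGORITHM FOR CONVEX COMPOSITE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Li and Yang proved that the linearized proximal algorithm (LPA) for minimizing $h\circ F$ converges locally at a rate of $2/p$. Their assumptions are local weak sharp minima of order $p\in[1,2]$ for $h$, a Lipschitz derivative of $F$, quasi-regularity, and explicit conditions linking the initial residual to the stepsize. We give a short, self-contained proof of this theorem. Each point is assigned a ball whose radius is proportional to its residual, and one estimate shows that an LPA step replaces this ball by a smaller one inside it. This confines the iterates, produces a solution and bounds the error, all at once. The proof recovers the original error bound, admits twice the original residual, and gives Q-order at least $2/p$ when $p<2$. It also covers the inexact LPA in which every step approximately minimizes its subproblem, under the original accuracy conditions.

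**Key words.** Convex composite optimization, linearized proximal algorithm, weak sharp minima, quasi-regularity condition, nested balls

**AMS subject classifications.** Primary, 65K05, 49M37; Secondary, 90C26

## 1. Introduction.

This note concerns the problem

$$\min_{x\in\mathbb R^n} h(F(x)), \tag{1.1}$$

in which $h:\mathbb R^m\to\mathbb R$ is a convex function and $F:\mathbb R^n\to\mathbb R^m$ is a $C^1$ mapping. We assume that $h$ attains its minimum, and write

$$h_{\min}:=\min_{y\in\mathbb R^m}h(y)\quad\text{and}\quad C:=\arg\min_{y\in\mathbb R^m}h(y). \tag{1.2}$$

Burke and Ferris [1] showed that the Gauss-Newton method for (1.1) converges locally at a quadratic rate when $h$ has weak sharp minima and the inclusion $F(x)\in C$ is regular. Li and Wang [11] removed the sharpness assumption, and Li and Ng [10] relaxed regularity to quasi-regularity. Lewis and Wright [9] studied the method obtained by adding a proximal term to the linearized subproblem, known as the linearized proximal algorithm (LPA) or the prox-linear method.

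The main theorem of Hu, Li and Yang [6, Theorem 3.2] gives the local rate $2/p$ for the LPA, under weak sharp minima of order $p\in[1,2]$, quasi-regularity and a Lipschitz condition on $F'$. The theorem is semilocal: the existence of a solution is a conclusion, drawn from explicit inequalities on the residual at a reference point and on the stepsize. It puts no upper bound on the stepsize, so the objective need not decrease.

Later analyses treat related settings. Drusvyatskiy and Lewis [3] and Duchi and Ruan [4] obtain quadratic convergence when $h\circ F$ itself grows sharply away from its minimizers. The argument in [4] is short, but it presupposes a minimizer, concerns growth of order one, and ties the stepsize to the error of the linearized model. Hu, Li, Wang, Yang and Zhu [5] and Marumo, Okuno and Takeda [12] obtain fast rates by adapting the stepsize during the run. For the semilocal theorem with a constant stepsize, the only proof we know is that of [6].

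That proof confines the iterates by means of the rate. It prescribes a multiple of $2^{-(2/p)^k-k}$ as a bound for the $k$th residual and sums these bounds to keep the next iterate in the region where the hypotheses hold. It then compares exponents to reproduce the prescribed bound, and sums a second series to obtain the limit.

Here we separate confinement from the rate. Let $r(x):=\beta\operatorname{dist}(F(x),C)$, where $\beta$ is the quasi-regularity constant. Near the reference point, an LPA step from $x$ has length at most $r(x)$ and at least halves $r$. Therefore *the closed balls with centers $x_k$ and radii $2r(x_k)$ are nested*. The iterates cannot leave the first ball, the common point of the balls is a solution, and the radii bound the error. No error sequence has to be prescribed, no starting radius computed, and no series summed. The whole argument consists of Lemma 3.1 and the proof of Theorem 3.2.

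The ingredients have a history. The two elementary inequalities behind our one-step estimate also underlie [6, Lemmas 2.4 and 3.1]; we derive them directly. Recursions for a residual are common in the analysis of Newton-type methods; see [8] for a recent example. Iterating through nested balls is a classical device, found in Pták's nondiscrete induction [13] and in the complete systems of balls of Dmitruk, Milyutin and Osmolovskii [2]; see also [7]. Our contribution is to observe that the hypotheses of [6] make the LPA such an iteration. No result of these works is used in the proofs.

Section 2 fixes the notation and the hypotheses. Section 3 proves the theorem and then applies the same argument to inexact steps. The line-search variant and the applications in [6] are not discussed.

## 2. Notation and Preliminaries.

Norms of vectors are Euclidean, and norms of matrices are operator norms. We write $\mathbf B(x,\rho)$ for an open ball and $\overline{\mathbf B}(x,\rho):=\{u:\|u-x\|\le\rho\}$ for a closed one. The set $C$ is closed because $h$ is continuous. The solution set of the linearized inclusion at $x$ is

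$$D(x):=\{d\in\mathbb R^n: F(x)+F'(x)d\in C\}.$$

We fix a point $\bar x\in\mathbb R^n$, an exponent $p\in[1,2]$ and constants $\eta,\beta,\bar\delta>0$. The hypotheses of [6, Theorem 3.2] on $h$ and $F$ are the following.

**(A1)** *Weak sharp minima of order $p$* (cf. [14]):
$$h(y)-h_{\min}\ge\eta\operatorname{dist}^p(y,C)\quad\text{for each }y\in\mathbf B(F(\bar x),\bar\delta).$$

**(A2)** *Quasi-regularity* (cf. [10]): $D(x)\neq\emptyset$ and
$$\operatorname{dist}(0,D(x))\le r(x):=\beta\operatorname{dist}(F(x),C)\quad\text{for each }x\in\mathbf B(\bar x,\bar\delta).$$

**(A3)** *Smoothness:* on $\mathbf B(\bar x,\bar\delta)$, the mappings $F$ and $F'$ are Lipschitz with constants $L_0$ and $L$, respectively.

We do not assume that $F(\bar x)\in C$, or even that $F(x)\in C$ has a solution. The *residual* $r$ is defined and continuous on all of $\mathbb R^n$, and it vanishes exactly where $F(x)\in C$.

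If $x$ and $x+d$ lie in $\mathbf B(\bar x,\bar\delta)$, then (A3) gives $\|F'(x)\|\le L_0$ and

$$\|F(x+d)-F(x)-F'(x)d\|=\Big\|\int_0^1\big(F'(x+td)-F'(x)\big)d\,\mathrm dt\Big\|\le\frac L2\|d\|^2. \tag{2.1}$$

We say that $\{x_k\}$ converges to $x^*$ *at a rate of* $q\ge1$ if $\|x_k-x^*\|\le c\,\tau^{q^k+k}$ for some $c>0$ and $\tau\in(0,1)$ and all $k$. This is the sense in which rates are proved in [6]. It gives R-linear convergence if $q=1$, and R-order at least $q$ if $q>1$.

## 3. Linearized Proximal Algorithms and Their Convergence.

In this section (A1)–(A3) are in force and $q:=2/p\in[1,2]$. For a stepsize $v>0$, the subproblem at $x$ is

$$\min_{d\in\mathbb R^n} f(x;d):=h(F(x)+F'(x)d)+\frac1{2v}\|d\|^2. \tag{3.1}$$

Its objective is strongly convex, so it has exactly one solution. For $d\in D(x)$ we have $f(x;d)=h_{\min}+\|d\|^2/(2v)$. Hence (A2) yields

$$\min_{d}f(x;d)\le h_{\min}+\frac{r(x)^2}{2v}\quad\text{for each }x\in\mathbf B(\bar x,\bar\delta). \tag{3.2}$$

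Given $\delta>0$, we put

$$\theta:=\beta\Big(L\delta+2\Big(\frac1{2\eta v}\Big)^{\frac1p}\delta^{\frac{2-p}{p}}\Big).$$

The following lemma describes one step.

**Lemma 3.1.** *Let $2\delta\max\{1,L_0\}\le\bar\delta$. Suppose that $x,d\in\mathbb R^n$ and $\rho\ge0$ satisfy*

$$\|x-\bar x\|+2\rho<2\delta\quad\text{and}\quad f(x;d)\le h_{\min}+\frac{\rho^2}{2v}.$$

*Then $\|d\|\le\rho$ and $r(x+d)\le\frac{\theta\delta}{2}\left(\frac\rho\delta\right)^{q}$.*

*Proof.* Let $z:=F(x)+F'(x)d$. The nonnegative numbers $h(z)-h_{\min}$ and $\|d\|^2/(2v)$ have sum at most $\rho^2/(2v)$, so each obeys this bound. Thus $\|d\|\le\rho$ and $\|x-\bar x\|+\|d\|<2\delta$. It follows that $x,x+d\in\mathbf B(\bar x,\bar\delta)$ and

$$\|z-F(\bar x)\|\le L_0(\|x-\bar x\|+\|d\|)<\bar\delta.$$

We may therefore use (2.1) and (A1):

$$r(x+d)\le\beta\big(\|F(x+d)-z\|+\operatorname{dist}(z,C)\big)\le\beta\Big(\frac L2\rho^2+\Big(\frac{\rho^2}{2\eta v}\Big)^{\frac1p}\Big)\le\frac{\theta\delta}2\Big(\frac\rho\delta\Big)^q.$$

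The last inequality holds because $(\rho/\delta)^2\le(\rho/\delta)^q$. □

### 3.1. Exact LPA.

**Algorithm 3.1.** Choose $x_0\in\mathbb R^n$ and $v>0$. For $k=0,1,\dots$, let $d_k$ minimize $f(x_k;\cdot)$ and put $x_{k+1}:=x_k+d_k$.

In [6] the algorithm stops when $d_k=0$. Here the sequence is then constant, so finite termination needs no separate treatment.

The next result contains [6, Theorem 3.2]. Condition (c) is the same as there. In place of (a) and (b), that theorem makes the stronger assumptions

$$\delta\le\min\Big\{\frac{\bar\delta}2,\frac{2\bar\delta}{5L_0}\Big\}\quad\text{and}\quad\operatorname{dist}(F(\bar x),C)<\frac{\delta}{2\beta}. \tag{3.3}$$

**Theorem 3.2.** *Assume* (A1)–(A3)*, and let $\delta>0$ satisfy*

(a) $2\delta\max\{1,L_0\}\le\bar\delta$,

(b) $\operatorname{dist}(F(\bar x),C)<\delta/\beta$,

(c) $\theta\le1$.

*Then*

$$N:=\{x\in\mathbb R^n:\|x-\bar x\|+2r(x)<2\delta\}$$

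*is an open neighborhood of $\bar x$. For every $x_0\in N$, the iterates of Algorithm 3.1 remain in $N$ and converge at a rate of $q=2/p$ to a point $x^*$ with $F(x^*)\in C$. More precisely, $r(x_0)<\delta$ and*

$$\|x_k-x^*\|\le2r(x_k)\le\frac{2\delta}{2^{k}}\Big(\frac{r(x_0)}\delta\Big)^{q^k}\quad\text{for each }k\ge0. \tag{3.4}$$

*Proof.* The set $N$ is open, contains $\bar x$ by (b), and lies in $\mathbf B(\bar x,\bar\delta)$ by (a). Write $r_k:=r(x_k)$. If $x_k\in N$, then $r_k<\delta$, and by (3.2) we may apply Lemma 3.1 with $\rho=r_k$. Together with (c), it gives

$$\|x_{k+1}-x_k\|\le r_k\quad\text{and}\quad r_{k+1}\le\frac\delta2\Big(\frac{r_k}\delta\Big)^q\le\frac{r_k}2. \tag{3.5}$$

Hence $\|x_{k+1}-x_k\|+2r_{k+1}\le2r_k$. By the triangle inequality,

$$x_{k+1}\in N\quad\text{and}\quad\overline{\mathbf B}(x_{k+1},2r_{k+1})\subseteq\overline{\mathbf B}(x_k,2r_k).$$

So all iterates lie in $N$, and these nested compact balls have a common point $x^*$. Then $\|x_k-x^*\|\le2r_k\to0$ and $r(x^*)=\lim r_k=0$, that is, $F(x^*)\in C$.

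Finally, by (3.5), the numbers $s_k:=2^kr_k/\delta$ satisfy $s_{k+1}\le2^k(r_k/\delta)^q\le s_k^q$. Thus $s_k\le s_0^{q^k}$, which completes (3.4). □

**Remark 3.1.**

(a) The explicit estimate in the proof of [6, Theorem 3.2] is also recovered. That proof assumes (3.3) and takes $x_0$ in the open ball about $\bar x$ of radius $\min\{\delta,(\delta-2r(\bar x))/(2\beta L_0)\}$. Such a point satisfies $\|x_0-\bar x\|<\delta$ and $r(x_0)\le\delta/2$. Hence $x_0\in N$, and (3.4) gives $\|x_k-x^*\|\le2\delta\,2^{-q^k-k}$.

(b) Variable stepsizes $v_k\ge v$, as in [6, Remark 3.2(a)], are covered by the same proof. Indeed, (3.5) concerns a single step, and $\theta$ decreases as the stepsize increases.

(c) Since $x^*\in\overline{\mathbf B}(x_0,2r_0)\subseteq\mathbf B(\bar x,\bar\delta)$, we have $r_k\le\beta L_0\|x_k-x^*\|$. By (3.4) and (3.5),

$$\|x_{k+1}-x^*\|\le2r_{k+1}\le\delta\Big(\frac{\beta L_0}{\delta}\Big)^q\|x_k-x^*\|^q.$$

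For $p<2$, the convergence is therefore of Q-order at least $2/p$.

When the reference point is a solution, we obtain the local statement corresponding to [6, Corollary 3.3].

**Corollary 3.3.** *Assume* (A1)–(A3) *and $F(\bar x)\in C$. If $p=2$, assume also that $v>2\beta^2/\eta$. Then, for every $x_0$ sufficiently close to $\bar x$, the iterates of Algorithm 3.1 converge at a rate of $2/p$ to a point $x^*$ with $F(x^*)\in C$.*

*Proof.* As $\delta\downarrow0$, the number $\theta$ tends to $0$ if $p<2$, and to $(2\beta^2/(\eta v))^{1/2}<1$ if $p=2$. So every small $\delta>0$ satisfies (a)–(c) of Theorem 3.2. □

### 3.2. Inexact LPA.

Errors in the subproblems are handled by enlarging the balls. We consider the form of the inexact LPA described in [6, Remark 3.6(a)].

**Algorithm 3.2.** Choose $v,M>0$, $\alpha>2$ and $x_0,d_{-1}\in\mathbb R^n$. For $k=0,1,\dots$, take any $d_k$ with

$$f(x_k;d_k)\le\min_d f(x_k;d)+M\|d_{k-1}\|^\alpha,$$

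and put $x_{k+1}:=x_k+d_k$.

The conditions on $\delta$ below are implied by those of [6, Theorem 3.5]. The condition on $d_{-1}$ is the same as there.

**Theorem 3.4.** *Assume* (A1)–(A3)*, put $\sigma:=\min\{\alpha/2,2/p\}$, and let $\delta>0$ satisfy*

(a) $2\delta\max\{1,L_0\}\le\bar\delta$ *and* $16vM\delta^{\alpha-2}\le1$,

(b) $\operatorname{dist}(F(\bar x),C)<\delta/(2\beta)$,

(c) $\theta\le1/\sqrt2$.

*Let $x_0$ belong to the neighborhood $\{x:\|x-\bar x\|+2r(x)<\delta\}$ of $\bar x$, and let $8vM\|d_{-1}\|^\alpha\le\delta^2$. Then every sequence generated by Algorithm 3.2 converges at a rate of $\sigma$ to a point $x^*$ with $F(x^*)\in C$, and*

$$\|x_k-x^*\|\le4\delta\,2^{-\sigma^k-k}\quad\text{for each }k\ge0.$$

*Proof.* Put $\rho_k:=\big(r(x_k)^2+2vM\|d_{k-1}\|^\alpha\big)^{1/2}$. Since $\rho_0\le r(x_0)+\delta/2$, the inequality

$$\|x_k-\bar x\|+2\rho_k<2\delta \tag{3.6}$$

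holds for $k=0$. Whenever (3.6) holds, (3.2) gives $f(x_k;d_k)\le h_{\min}+\rho_k^2/(2v)$. Lemma 3.1 then yields $\|d_k\|\le\rho_k$ and, by (a) and (c),

$$\rho_{k+1}^2\le\frac{\theta^2\delta^2}4\Big(\frac{\rho_k}\delta\Big)^{2q}+2vM\delta^\alpha\Big(\frac{\rho_k}\delta\Big)^\alpha\le\Big(\frac{\delta^2}8+\frac{\delta^2}8\Big)\Big(\frac{\rho_k}\delta\Big)^{2\sigma}.$$

Taking square roots, we obtain (3.5) with $\rho_k,\sigma$ in place of $r_k,q$. As before, (3.6) passes to $k+1$, and the balls $\overline{\mathbf B}(x_k,2\rho_k)$ are nested. Their common point $x^*$ satisfies $\|x_k-x^*\|\le2\rho_k\to0$. Since $r(x_k)\le\rho_k$, we have $F(x^*)\in C$.

For the rate, let $u_k:=2^{k-1}\rho_k/\delta$. From $\rho_0\le\delta/\sqrt2$ and $1\le\sigma\le2$ we get $u_0\le1/2$ and $u_1\le2^{-1-\sigma/2}\le2^{-\sigma}$. For $k\ge1$ we have $u_{k+1}\le2^{k-1}(\rho_k/\delta)^\sigma\le u_k^\sigma$. Hence $u_k\le2^{-\sigma^k}$ for all $k$, which gives the stated bound. □

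**Remark 3.2.** Algorithm 3.3 of [6] has an additional rule that Theorem 3.4 does not cover. When $0$ solves the subproblem within the tolerance, but not exactly, it takes $d_k=\|d_{k-1}\|^{\alpha-1}d_{k-1}$. This step need not be an approximate minimizer, and convergence with this rule requires a further restriction, as the following example shows.

Let $n=m=1$ and $h=|\cdot|$. Let $F$ be a $C^1$ function with $F(x)=x$ on $[-1,1]$ and $F=2$ on $[3,\infty)$. The hypotheses of [6, Theorem 3.5] hold with

$$\bar x=0,\quad p=\eta=\beta=\bar\delta=L=L_0=v=1,\quad\delta=\tfrac1{10},\quad\alpha=4,\quad M=\tfrac1{12800},\quad d_{-1}=2.$$

The first tolerance is $1/800$. For $0<|x_0|\le1/800$, the exact step is $-x_0\ne0$, while $f(x_0;0)=|x_0|\le1/800$. The rule therefore gives $x_1=x_0+16$. There $F'(x_1)=0$, so the algorithm stops, although $F(x_1)=2\notin C$. This example does not affect [6, Theorem 3.2].
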